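# A Short Proof that Curious Dr. MISFA Learns the Easiest Stream First

Claude

*Autonomous unpublished manuscript*

**Keywords:** Incremental Slow Feature Analysis, Artificial Curiosity, Reinforcement Learning, Optimal Stopping.

## Abstract

Consider an agent that can watch one of several input streams at a time and is rewarded for its own learning progress. Kompella, Luciw, Stollenga and Schmidhuber [2016] argued that their agent, Curious Dr. MISFA, on average learns slow features of the streams from the easiest to the hardest. We prove their result, in their averaged model and with their constants, from two short lemmas. The first locates the peak of a learning curve. The second compares staying at a stream forever with searching for the best stream. The original derivation uses conventions that its theorem statements omit. We make these explicit, show that the printed statement fails without them, and give a corrected statement that needs no approximation of the stay rewards.

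## 1 Introduction

Consider a robot watching a scene from which it learns slowly. It can keep watching, or turn to a randomly chosen scene in the hope of finding the easiest one. When is the search worth the wait?

Kompella et al. [2016], cited below as KLSS, answer this question for Curiosity-Driven Modular Incremental Slow Feature Analysis (Curious Dr. MISFA). Their main result has two halves. Exploration produces the policy that stays only at the easiest unlearned stream (their Theorem 4), and exploiting that policy produces the slow feature of that stream (their Theorem 5). Their proof has five lemmas on the learning curve and two on action values. The latter evaluate every policy in closed form and compare the results in eight cases.

Most of this is unnecessary. A stationary policy that stays once stays forever, so its value there is a single reward. A policy that searches waits a geometric time $T$, and the constant in the separation condition of KLSS is exactly $\mathbb E[\gamma^T]$.

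### 1.1 Contributions

- A short proof of Theorems 4 and 5 of KLSS that assumes none of their lemmas (Theorems 1 and 2).
- Counterexamples showing that three conventions of the original proof belong in the statement: a first-order formula for the stay rewards, the absence of switching costs, and a bound on the observation window. Without them the printed theorem is false, and we do not claim it.
- A corrected theorem that does without the first two conventions (Theorem 3).

Section 2 recalls the algorithm and Section 3 specifies its averaged model. Section 4 contains the proofs and counterexamples. Section 5 discusses earlier work and limitations.

## 2 Overview

**Environment.** There are $n>2$ streams of dimension $I$, and the state is the index of the current stream. The action *stay* keeps the state. The action *switch* moves to one of the other $n-1$ states uniformly at random. Each action yields $\tau$ observations.

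**Architecture.** Incremental Slow Feature Analysis (IncSFA) extracts one slow feature, and a clustering algorithm (ROC) models its output. The reward is the decrease of the IncSFA error over the $\tau$ observations, plus an expert term $\beta Z$. Here $Z\in[0,1]$ is a Gaussian function, of width $\sigma$, of the clustering error. Streams that are already encoded are gated and give zero reward.

**Control Flow.** The agent keeps a table with one entry for each possible transition, initially zero. After a transition with reward $r$, the corresponding entry is updated by
$$\text{entry}\leftarrow(1-\alpha)\,\text{entry}+\alpha r,\qquad 0<\alpha\le1. \tag{1}$$
The *value* of a policy is $(1-\gamma)\mathbb E\sum_{k\ge0}\gamma^k r_k$, where $0<\gamma<1$ and the rewards are read from the table. A finite discounted decision process has a deterministic stationary policy that maximizes the value at all states simultaneously [Puterman, 1994, Chapter 6]. The agent's policy $\pi_t$ is such a policy, with a fixed rule for ties. Normalizing the table does not affect it. The agent acts uniformly at random when $\epsilon=1$ (exploration) and follows $\pi_t$ when $\epsilon=0$ (exploitation).

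**Goal.** Let $l$ be the easiest stream not yet encoded. The target policy $\pi^*$ stays at $l$ and switches elsewhere. The target abstraction $\phi^*$ is the slowest feature of stream $l$, up to sign, together with its clusters.

## 3 Method Description

The theorems of KLSS concern average dynamics, in which updates and rewards are replaced by their mean or steady-state values. We collect the model here, since parts of it appear only inside their proofs.

### 3.1 Learning Abstractions

Let $C_i$ be the covariance matrix of the derivative of whitened stream $i$, and let $\eta$ be the learning rate. On this stream the averaged IncSFA update is
$$v\leftarrow \frac{A_iv}{\|A_iv\|},\qquad A_i=(1-\eta)\,\mathrm{Id}-\eta C_i. \tag{2}$$
The difficulty $\Omega_i$ is the ratio of the second largest eigenvalue of $A_i$ to the largest. Put
$$a_i=-\ln\Omega_i,\qquad \theta_i=a_i/a_l,$$
with $a_i=0$ for gated streams.

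Each switch restarts the learner from a vector with a nonzero component along the slowest feature. KLSS model the error after $t$ observations of stream $i$ by
$$\xi_i(t)=\sqrt I\,a_i f(a_it),\qquad f(s)=\frac{e^{-s}}{(1+be^{-2s})^{3/2}},\qquad b=I-1\ge2. \tag{3}$$
This is the curve used in their Eqs. (27)–(33). Their Eq. (26) prints a different sign and exponent.

### 3.2 Learning the Stream Selection Policy

**Stay rewards.** Averaging over the lengths of visits during exploration gives the stay reward
$$\sum_{k\ge1}w_k\big[\xi_i(\tau)-\xi_i((k+1)\tau)\big],\qquad w_k=\frac{2^{-k}}{4(n-1)k}. \tag{4}$$
KLSS let the error decay by the factor $y=e^{-2\theta_i}$ per window. This turns (4) into $\xi_i(\tau)\ln(2-y)/(4(n-1))$, their Eq. (65). They then replace $\ln(2-y)$ by $-\ln y$. The stay reward on which their conclusion rests is therefore
$$R_i=\frac{\theta_i\,\xi_i(\tau)}{2(n-1)}. \tag{5}$$
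Theorems 1 and 2 use (5). Theorem 3 treats (4) itself.

**Switch rewards.** A switch into stream $j$ earns $\xi_j(0)-\xi_j(\tau)$. KLSS assume that the table is nonnegative, and we implement this by truncating negative rewards at zero. Adding a constant, as they suggest, does not suffice (Section 4.3).

**Expert rewards.** KLSS discard the expert term while the agent explores or switches. This is the only role of their restrictions on $\sigma$ and of $\beta<1$. For stays during exploitation they evaluate the term at its limit $Z=1$. We also discard it while the agent explores or switches, but need only $Z\ge1/2$ for stays during exploitation.

## 4 Dynamical Analysis

Define $c$, $\kappa$ and $\rho$ by
$$\tau=\frac{\ln(cb)}{2a_l},\qquad \kappa=\sqrt{\frac{c+4.75}{6.75}},\qquad \rho=\frac{\gamma}{\gamma+(n-1)(1-\gamma)}.$$

**Assumed Conditions.**

1. **Convergence.** We have $0<\eta\le1/2$ and $\eta\lambda_{\max}(C_i)<1/2$. Each stream is encodable: $\Omega_i<1$, and the clusters converge when the feature does.
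2. **Window.** We have $2\le c\le10$, and $\kappa\theta_i<1$ for all $i\ne l$.
3. **Separation.** We have $\theta_i<\rho$ for all $i\ne l$.

These are the encodability assumption and Conditions (45)–(47) of KLSS, together with $c\le10$. Their proof of Theorem 4 invokes their Lemma 3, which requires the stronger bound $c<4/(5-\sqrt{21})\approx9.58$.

### 4.1 Curiosity Function of IncSFA

Three facts about the learning curve are needed.

**Lemma 1.** *Under Condition 2, $\xi_l$ is strictly decreasing on $[\tau,\infty)$, and for every $i$,*
$$\text{(a)}\ \ \xi_i(\tau)\le\kappa\theta_i\,\xi_l(\tau),\qquad \text{(b)}\ \ \xi_i(0)\le\xi_i(\tau),\qquad \text{(c)}\ \ \xi_i(\tau)\le\frac{\sqrt I}{\sqrt8\,\tau}.$$

*Proof.* With $u=be^{-2s}$ we have $bf(s)^2=u/(1+u)^3$. So $f$ rises to a single peak at $u=1/2$, where $bf^2=1/6.75$, and then falls. The point $s=a_l\tau$ has $u=1/c$, so it lies at or after the peak. There
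$$bf(a_l\tau)^2=\frac{c^2}{(1+c)^3}=\frac1{c+3+3/c+1/c^2}\ge\frac1{c+4.75}.$$
Hence $\max f\le\kappa f(a_l\tau)$, which gives (a).

Since $2\le c\le10$ and $b\ge2$,
$$bf(a_l\tau)^2\ge\frac{100}{1331}>\frac2{27}\ge bf(0)^2.$$
As $f$ has a single peak, $f\ge f(0)$ on $[0,a_l\tau]$. This gives (b).

Finally, $f(s)\le1/(2\cosh s)\le1/(2+s^2)$, so $sf(s)\le1/\sqrt8$. This gives (c). □

### 4.2 Curious Dr. MISFA Dynamics

The next lemma answers the question of the introduction for an arbitrary table.

**Lemma 2.** *Let a table have stay entries $R_i$ and switch entries at least $-K$. Suppose that $R_l$ exceeds every other entry and that*
$$R_i<\rho R_l-(1-\rho)K\qquad\text{for all } i\ne l.$$
*Then $\pi^*$ is the only optimal deterministic stationary policy, for this table and for all tables sufficiently close to it.*

*Proof.* From $i\ne l$, the policy $\pi^*$ reaches $l$ after $T$ switches, where $T$ is geometric with parameter $p=1/(n-1)$. Thus
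$$\mathbb E[\gamma^T]=\frac{\gamma p}{1-\gamma(1-p)}=\rho,$$
and the value of $\pi^*$ at $i$ is at least
$$\mathbb E\big[\gamma^TR_l-(1-\gamma^T)K\big]=\rho R_l-(1-\rho)K.$$
A policy that stays at $i$ has the smaller value $R_i$ there. So an optimal policy switches at $i$. It stays at $l$, because only that choice earns the largest entry at every step. The hypotheses survive small changes of the table if $K$ is increased slightly. □

We can now prove the two halves of the main result.

**Theorem 1** (KLSS, Theorem 4). *In the model of Section 3, let $\epsilon=1$ and assume Conditions 1–3. Then, almost surely, $\pi_t=\pi^*$ for all large $t$.*

*Proof.* Almost surely every transition occurs infinitely often, so by (1) the table converges to the steady-state rewards. The switch entries are zero by Lemma 1(b). By (5) and Lemma 1(a), for $i\ne l$,
$$\frac{R_i}{R_l}=\theta_i\frac{\xi_i(\tau)}{\xi_l(\tau)}\le\theta_i\cdot\kappa\theta_i\le\theta_i<\rho.$$
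Since $R_l>0$, Lemma 2 applies with $K=0$. □

**Theorem 2** (KLSS, Theorem 5). *In the same model, assume Conditions 1–3 and $\beta>0.367\sqrt I/\tau$. Suppose that exploration ends at a time $t_c$ with $\pi_{t_c}=\pi^*$, and that $\epsilon=0$ afterwards. Then the adaptive abstraction converges to $\phi^*$ almost surely.*

*Proof.* Switching leaves the table unchanged, so the agent follows $\pi^*$ and almost surely reaches $l$. By Lemma 1(c), every entry is then at most
$$\tfrac12\max_i\xi_i(\tau)<0.177\sqrt I/\tau<\beta/2.$$
Every stay at $l$ earns at least $\beta/2$, because $Z\ge1/2$ and $\xi_l$ decreases after time $\tau$. By (1), the stay entry at $l$ never falls below its value at $t_c$, and no other entry changes.

That entry was a largest one at $t_c$. Otherwise some other stay entry would be the largest, and staying there would beat $\pi^*$. After the first stay it is strictly the largest, so the agent never leaves $l$.

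By Condition 1, $A_l$ is positive definite, and its largest eigenvalue is simple and belongs to the slowest feature. Under (2), every other eigencomponent shrinks relative to this one by a factor of at most $\Omega_l<1$ per step. The feature therefore converges, and so do its clusters. □

Once stream $l$ is encoded it is gated, the table is reset, and the argument applies to the remaining streams. If the conditions hold at each stage, the streams are learned in order of increasing difficulty. This completes the proof of the main result.

### 4.3 Cases Outside the Assumed Model

Nothing above depends on this subsection. We first show that the three conventions cannot simply be dropped. Each example satisfies the printed Conditions (46) and (47) of KLSS. In each, $\pi^*$ is strictly suboptimal for the limiting table, so $\pi_t$ does not converge to it.

**Case – Eq. (4) is used in place of Eq. (5).** Take $n=3$, $l=1$, $b=24$, $c=9$, $\theta_2=2/3$ and $\theta_3=1/2$. Then $\kappa\theta_2<0.96$. With $h(u)=\sqrt{u/(1+u)^3}$,
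$$\xi_i(k\tau)=\sqrt{I/b}\;a_i\,h(24\cdot216^{-k\theta_i}).$$
After division by $\sqrt{I/b}\,a_i$, the brackets in (4) obey the following bounds.

| | $k=1$ | $k\ge2$ |
|---|---|---|
| Stream 1 | $h(1/9)-h(1/1944)<0.262$ | at most $h(1/9)<0.285$ |
| Stream 2 | $h(2/3)-h(1/54)>0.247$ | at least $h(2/3)-h(1/1944)>0.356$ |

Since $w_2=w_1/4$ and $0.071/4>0.015$, we get $R_2>\frac23R_1$. Choose $\gamma$ so that $2/3<\rho<R_2/R_1$. Staying at stream 2 then beats the value $\rho R_1$ of $\pi^*$.

**Case – Negative rewards are kept.** Fix $c=2$ and $a_l$, and let $\gamma\to0$ with $\theta_i<\rho$ for $i\ne l$. At such a state $i$, the value of staying tends to zero. The value of $\pi^*$ tends to $(\xi_l(0)-\xi_l(\tau))/(n-1)<0$. Adding a constant to all rewards does not alter this comparison.

**Case – The window is unbounded.** Fix $\gamma$ and $a_l$, and let $c\to\infty$ with the other $\theta_i$ small enough. Then $R_l\to0$. Always switching has value at least $(1-\gamma)\gamma(\xi_l(0)-\xi_l(\tau))/(n-1)$ at $l$, and this has a positive limit.

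The first two failures are repaired by changing the separation condition.

**Theorem 3.** *Assume Conditions 1 and 2, and define the stay rewards $R_i$ by the sum in (4). The conclusion of Theorem 1 holds in each of the following cases.*

*(a) Negative rewards are truncated, the $w_k$ are any positive weights with sum at most $1/2$, and $\kappa\theta_i<\rho$ for $i\ne l$.*

*(b) Negative rewards are kept, $w_k=2^{-k-1}$, and $\kappa\theta_i<7\rho-6$ for $i\ne l$.*

*In both cases, if $\beta>0.367\sqrt I/\tau$ and exploitation begins sufficiently late, the conclusion of Theorem 2 holds as well.*

The weights in (b) give the long-run mean reward per stay. Indeed, a visit has exactly $k$ stays with probability $2^{-k-1}$, and has one stay on average.

*Proof.* The function $g=-f'/f=(1-2u)/(1+u)$ increases with $s$ and is nonnegative for $s\ge a_l\tau$. So $a_ig(a_it)\le a_lg(a_lt)$ for $t\ge\tau$. Integrating gives $\xi_i(t)/\xi_i(\tau)\ge\xi_l(t)/\xi_l(\tau)$ for ungated $i$. With Lemma 1(a), this yields
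$$\xi_i(\tau)-\xi_i(t)\le\kappa\theta_i\big[\xi_l(\tau)-\xi_l(t)\big],$$
which is trivial for gated $i$. Hence $R_i\le\kappa\theta_iR_l$. Also $R_l>0$, and the switch entries are nonpositive. In case (a), Lemma 2 applies with $K=0$.

In case (b), $b,c\ge2$ give
$$\frac{\xi_l((k+1)\tau)}{\xi_l(\tau)}\le(cb)^{-k/2}(1+1/c)^{3/2}<2^{1-k}.$$
Therefore $R_l\ge\xi_l(\tau)\sum_{k\ge1}2^{-k-1}(1-2^{1-k})=\xi_l(\tau)/6$. By Lemma 1(a), every switch entry is at least $-\xi_l(\tau)$. So Lemma 2 applies with $K=6R_l$.

For the last claim, each update made on the way to $l$ moves an entry toward its limit. After enough exploration the table therefore remains in the neighborhood given by Lemma 2, and the agent reaches $l$ with its stay entry the largest. All entries are at most $\frac12\max_i\xi_i(\tau)$, so the rest of the proof of Theorem 2 applies. □

At $c=2$ we have $\kappa=1$, and (a) requires only the original separation condition. Under Condition 2, the requirement in (b) holds for every $\gamma$ close enough to 1.

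## 5 Discussion and Conclusion

### 5.1 Related Work

The algorithm, the model and the statements of Theorems 1 and 2 are due to KLSS. The numerical comparisons behind Lemma 1(a) and (b) also occur in their Eqs. (31) and (34)–(37). Using the single peak of $f$ removes the case analysis around them. Lemma 2 replaces their Lemmas 6 and 7, and the first paragraph of the proof of Theorem 3 gives a quantitative form of their Lemma 4. We know of no earlier simplification of their proof.

Comparing a reward accepted forever with the value of continued search is the reservation-wage argument of McCall [1970]; see also Sargent and Stachurski [2024]. Lemma 2 applies that idea to the stay–switch process.

IncSFA is due to Kompella et al. [2012] and uses the minor component rule of Peng et al. [2007]. The difficulty $\Omega$ comes from Luciw et al. [2013]. The last step of Theorem 2 is the classical power method argument.

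### 5.2 Limitations and Future Work

- **Average dynamics.** Like the original, our analysis takes the restart at each switch, the curve (3) and the steady-state rewards as its model. It does not derive them from the sample-by-sample algorithm.
- **Expert rewards.** Theorem 2 retains, in weakened form, the assumption that the expert reward is present during exploitation. This is not automatic. Kompella and Wiskott [2017] report runs in which the reward at the easiest stream decays before the module converges, and the policy becomes unstable. Removing the assumption would require a model of the clustering error.

### 5.3 Conclusion

The window condition places the error of the easiest stream at time $\tau$ above the peak of every other learning curve. The separation condition then makes every other stay reward smaller than the discounted reward for finding the easiest stream. These two comparisons determine the order of learning.
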